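\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf A Short Proof of the Mazenc--Malisoff Theorem\\
on Slowly Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazenc and Malisoff found an explicit strict Lyapunov function for a
nonlinear system driven by a bounded, smooth, and sufficiently slow
parameter. They assume that the frozen systems have Lyapunov-like
functions whose decay rate is positive on average and whose
logarithmic derivative in the parameter is bounded. We prove their
theorem in a few lines of calculus, with no auxiliary lemma and no
appeal to Lyapunov's stability theorem. The point is that the double
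integral in their formula is a primitive of the decay rate minus the
moving average of that primitive. The proof needs only half of their
lower bound on the time scale, and an example shows that the halved
bound cannot be reduced in general.
\end{abstract}

\section{Introduction}

This note concerns nonlinear systems
\begin{equation}\label{sys}
\dot x=f(x,t,p(t/\alpha)),
\end{equation}
in which a large constant $\alpha>0$ makes the parameter $p(t/\alpha)$
drift slowly. One would like to decide whether (\ref{sys}) is
uniformly globally asymptotically stable (UGAS), and to write down a
Lyapunov function for it, from information about the frozen systems
\begin{equation}\label{frozen}
\dot x=f(x,t,\tau),\qquad \tau\ \text{constant}.
\end{equation}

Stability criteria of this kind appear in \cite{K,PA,S}. Mazenc and
Malisoff \cite{MM1} obtained a Lyapunov function in closed form while
allowing some of the frozen systems to be unstable; see also the
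monograph \cite{MM2}. They multiply a Lyapunov-like function for
(\ref{frozen}) by the exponential of a double integral. Their proof
uses Fubini's theorem to obtain a lemma that bounds and differentiates
such integrals, and it quotes Lyapunov's theorem for time-varying
systems to conclude stability. Later, Zhou \cite{Z} derived stability
criteria by integrating inequalities $\dot V\le a(t)V$ in which $a$
may change sign. That method can yield the stability assertion of
\cite{MM1}, but it does not supply the strict Lyapunov function. For
scalar linear equations, Zhou, Tian, and Lam \cite{ZTL} construct
Lyapunov functions from weighted integrals of the coefficient, under
conditions on the weight.

Our goal is a simpler proof of both assertions of the main theorem of
\cite{MM1}, for the same Lyapunov function. We work with a primitive
$Q$ of the frozen decay rate and with its moving average $\bar Q$. The
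exponent in the Lyapunov function is then $\alpha(Q-\bar Q)$, and the
averaging hypothesis says exactly that $\bar Q'$ has a positive lower
bound. After this, one use of the product rule proves the theorem.

The ingredients are classical. The function $\bar Q$ is a Steklov
average. Replacing a coefficient by its Steklov average through a
bounded exponential factor is the $H$-transformation of the theory of
linear systems; see \cite{A}. Our last step is the usual integration
of a linear differential inequality, as in \cite{K,Z}. What we
contribute is the observation that these devices remove the need for
every auxiliary result in the original proof.

Section \ref{defs} fixes the terminology. The theorem is stated in
Section \ref{main} and proved in Section \ref{proof}. Section
\ref{general} shortens the argument that extends it to nonlinear decay
estimates. Two examples follow in Section \ref{ex}, and Section
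\ref{concl} concludes.

\section{Definitions and Assumptions}\label{defs}

The class $\mathcal K_\infty$ consists of the increasing
homeomorphisms of $[0,\infty)$. A continuous function
$\beta:[0,\infty)^2\to[0,\infty)$ belongs to $\mathcal{KL}$ if it is
of class $\mathcal K_\infty$ in its first argument and is
nonincreasing with limit zero in its second. A continuous function
from $[0,\infty)$ to itself is \emph{positive definite} if its zero
set is $\{0\}$. Norms are Euclidean.

Throughout, $p:\mathbb R\to\mathbb R^d$ is bounded and differentiable,
and
\[
\bar p:=\sup_{s\in\mathbb R}|p'(s)|<\infty .
\]
As in \cite{MM1}, the right side of (\ref{sys}) is locally Lipschitz
in $(x,t)\in\mathbb R^n\times[0,\infty)$, and solutions exist for all
forward times. For a differentiable function $W(x,t)$, we write
$\dot W:=W_t+W_xf(x,t,p(t/\alpha))$.

\begin{definition}
The system (\ref{sys}) is \emph{UGAS} if there is a
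$\beta\in\mathcal{KL}$ such that every solution satisfies
$|x(t)|\le\beta(|x(t_0)|,t-t_0)$ whenever $t\ge t_0\ge0$.
\end{definition}

\begin{definition}
A \emph{Lyapunov function} for (\ref{sys}) is a $C^1$ function
$W(x,t)$ that lies between two $\mathcal K_\infty$ functions of $|x|$
and satisfies $\dot W\le-\alpha_3(|x|)$ for some positive definite
$\alpha_3$.
\end{definition}

\section{Statement of Main Result and Remarks}\label{main}

The following hypotheses are those of \cite[Section 3]{MM1}.

\begin{assumption}\label{as}
A $C^1$ function
$V:\mathbb R^n\times[0,\infty)\times\mathbb R^d\to[0,\infty)$, a
continuous function $q:\mathbb R^d\to\mathbb R$, functions
$\alpha_1,\alpha_2\in\mathcal K_\infty$, and constants $c_a,c_b,T>0$
are given. For all $x\in\mathbb R^n$, $t\ge0$, and
$\tau\in p(\mathbb R)$, they satisfy
\begin{itemize}
\item[$A_1$] $\alpha_1(|x|)\le V(x,t,\tau)\le\alpha_2(|x|)$,
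\item[$A_2$] $V_t(x,t,\tau)+V_x(x,t,\tau)f(x,t,\tau)\le-q(\tau)V(x,t,\tau)$,
\item[$A_3$] $|V_\tau(x,t,\tau)|\le c_aV(x,t,\tau)$,
\item[$A_4$] $\int_{t-T}^tq(p(s))\,ds\ge c_b$.
\end{itemize}
\end{assumption}

The number $M:=\sup_{s\in\mathbb R}|q(p(s))|$ is finite, because $q$
is continuous and $p$ is bounded.

\begin{theorem}\label{th}
Let Assumption \ref{as} hold and let $\alpha>Tc_a\bar p/c_b$. Put
$\lambda:=c_b/T-c_a\bar p/\alpha>0$ and $K:=e^{\alpha MT/2}$. Then the
function
\begin{equation}\label{W}
W(x,t):=\exp\left(\frac{\alpha}{T}\int_{t/\alpha-T}^{t/\alpha}
\int_s^{t/\alpha}q(p(l))\,dl\,ds\right)V(x,t,p(t/\alpha))
\end{equation}
is differentiable and satisfies
\begin{equation}\label{claims}
K^{-1}\alpha_1(|x|)\le W(x,t)\le K\alpha_2(|x|)
\qquad\text{and}\qquad \dot W\le-\lambda W
\end{equation}
everywhere, and (\ref{sys}) is UGAS. When $p$ is $C^1$, so is $W$,
which is then a Lyapunov function for (\ref{sys}).
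\end{theorem}

\begin{remark}\rm
The theorem in \cite{MM1} is stated for $\alpha>2Tc_a\bar p/c_b$. The
larger range above is already implicit in the estimates there. In
Section \ref{sharp} we show that it cannot be enlarged further.
\end{remark}

\begin{remark}\rm
Continuity of $p'$ is tacit in \cite{MM1}, and it is needed for the
assertion that $W$ is $C^1$. Indeed, for $f=-x$, $V=e^\tau x^2$, and
$q\equiv2$, one has $W=e^{\alpha T+p(t/\alpha)}x^2$. We use this
continuity for no other purpose.
\end{remark}

\section{Proof of Theorem \ref{th}}\label{proof}

Write $\sigma=t/\alpha$, and let
\[
Q(\sigma):=\int_0^\sigma q(p(l))\,dl,\qquad
\bar Q(\sigma):=\frac1T\int_{\sigma-T}^{\sigma}Q(s)\,ds .
\]
The inner integral in (\ref{W}) is $Q(\sigma)-Q(s)$, so
\begin{equation}\label{key}
W=e^{\alpha[Q(\sigma)-\bar Q(\sigma)]}\,V(x,t,p(\sigma)).
\end{equation}
Thus $W$ is differentiable, and it is $C^1$ if $p$ is. Averaging
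$|Q(\sigma)-Q(s)|\le M(\sigma-s)$ over $s\in[\sigma-T,\sigma]$ gives
$|Q-\bar Q|\le MT/2$. With $A_1$, this proves the bounds on $W$ in
(\ref{claims}).

Condition $A_4$ says that
$\bar Q'(\sigma)=[Q(\sigma)-Q(\sigma-T)]/T\ge c_b/T$ for
$\sigma\ge0$. Differentiating (\ref{key}) therefore gives
\[
\dot W=e^{\alpha(Q-\bar Q)}\Big[\,
\underbrace{V_t+V_xf+qV}_{\le\,0\ \text{by }A_2}
\;+\underbrace{V_\tau\,p'/\alpha}_{\le\,c_a\bar pV/\alpha\ \text{by }A_3}
-\underbrace{\bar Q'\,V}_{\ge\,c_bV/T\ \text{by }A_4}\Big]
\;\le\;-\lambda W,
\]
and in particular $\dot W\le-\lambda K^{-1}\alpha_1(|x|)$. Along any
solution, $e^{\lambda t}W(x(t),t)$ has a nonpositive derivative at
every $t$, so it is nonincreasing. The bounds on $W$ then give
\[
|x(t)|\le\alpha_1^{-1}\Big(K^2e^{-\lambda(t-t_0)}\alpha_2(|x(t_0)|)\Big),
\qquad t\ge t_0\ge0 .
\]
The right side is a $\mathcal{KL}$ function of $(|x(t_0)|,t-t_0)$, so
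(\ref{sys}) is UGAS. \hfill$\blacksquare$

\section{More General Decay Estimates}\label{general}

In \cite[Section 5]{MM1}, conditions $A_2$ and $A_3$ are relaxed by
composing $V$ with an explicit function $k$, and two lemmas establish
the regularity of $k$ at the origin. We keep the same $k$ and replace
those lemmas by one monotonicity observation.

\begin{corollary}
Let $\mu$ be a positive definite $C^1$ function with
$\int_1^\infty dl/\mu(l)=\infty$. Suppose that Assumption \ref{as}
holds with $\mu(V)$ in place of $V$ on the right sides of $A_2$ and
$A_3$. Set
\[
\xi:=2\max_{[0,1]}\mu'>0,\qquad k(0):=0,\qquad
k(r):=\exp\left(\xi\int_1^r\frac{dl}{\mu(l)}\right)\quad(r>0).
\]
Then Assumption \ref{as} holds for the data $k(V)$, $\xi q$,
$k\circ\alpha_1$, $k\circ\alpha_2$, $\xi c_a$, $\xi c_b$, and $T$.
Hence Theorem \ref{th} applies to these data for every
$\alpha>Tc_a\bar p/c_b$.
\end{corollary}

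\noindent\emph{Proof:}\ \ On $(0,\infty)$, the function $k$ is $C^1$,
strictly increasing, and unbounded, and $k'\mu=\xi k$. On $(0,1]$, the
ratio $k/\mu^2$ is nondecreasing, since its logarithmic derivative is
$(\xi-2\mu')/\mu\ge0$. Therefore
\[
0<k\le\frac{\mu^2}{\mu(1)^2}\qquad\text{and}\qquad
0<k'=\frac{\xi k}{\mu}\le\frac{\xi\mu}{\mu(1)^2}
\qquad\text{on }(0,1].
\]
So $k$ and $k'$ both tend to $0$ at the origin. It follows that
$k\in C^1\cap\mathcal K_\infty$ and that $k'\mu=\xi k$ on
$[0,\infty)$. Now apply $k$ to $A_1$, multiply the modified $A_2$ and
$A_3$ by $k'(V)\ge0$, and multiply $A_4$ by $\xi$.
\hfill$\blacksquare$

\section{Examples}\label{ex}

The first example uses (\ref{key}) to evaluate $W$. The second
concerns the range of $\alpha$.

\subsection{Periodic decay rates}

Suppose that $q\circ p$ has period $T$ and mean $m$. Up to an additive
constant, $Q(\sigma)=m\sigma+P(\sigma)$, where $P$ has period $T$ and
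mean zero. The moving average of $P$ vanishes, so
\[
W=e^{\alpha[mT/2+P(t/\alpha)]}\,V(x,t,p(t/\alpha)).
\]
In the scalar example of \cite[Section 6.1]{MM1}, one has $T=\pi$ and
$q(p(l))=45\cos^2l-\kappa$, with $\kappa=2e^{\sqrt2}/(e-1)$. Then
$m=45/2-\kappa$ and $P(\sigma)=\frac{45}{4}\sin2\sigma$, which
recovers the Lyapunov function found there.

\subsection{Loss of asymptotic stability at the threshold}\label{sharp}

Let $n=1$ and $d=2$, and take
\[
p(s)=(\cos s,\sin s),\qquad
f(x,t,\tau)=\tfrac12\big(\tau\cdot p(t)-1\big)x,\qquad
V(x,t,\tau)=x^2e^{\tau\cdot p'(t)} .
\]
For $|\tau|=1$ we have $x^2/e\le V\le ex^2$ and $|V_\tau|=V$. Since
$p''=-p$, we also have $V_t+V_xf=-V$. So Assumption \ref{as} holds
with $q\equiv1$ and $c_a=c_b=T=\bar p=1$, and Theorem \ref{th} covers
every $\alpha>1$. Here (\ref{sys}) reads
\[
\dot x=\tfrac12\big(\cos(t-t/\alpha)-1\big)x .
\]
At $\alpha=1$ this is $\dot x=0$, which is not UGAS. The conclusion of
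the theorem can therefore fail at $\alpha=Tc_a\bar p/c_b$.

\section{Conclusion}\label{concl}

Formula (\ref{key}) explains why the Mazenc--Malisoff construction
works. The integrating factor $e^{\alpha Q}$ removes the instantaneous
decay rate, and the factor $e^{-\alpha\bar Q}$ puts the averaged rate
in its place. Their product is bounded above and away from zero,
because a Lipschitz function stays close to its moving average. Under
Assumption \ref{as} and for $\alpha>Tc_a\bar p/c_b$, both the Lyapunov
inequalities and an explicit stability estimate follow directly.

\end{document}
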